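# HOW FAR IS THE HALF-SPACE KOLMOGOROV–SMIRNOV STATISTIC FROM BEING DISTRIBUTION-FREE?

Claude

*Autonomous unpublished manuscript*

> The expected half-space distance between a distribution $P$ on $\mathbb R^q$ and the empirical distribution of $n$ observations is determined, up to universal constant factors, for every $P$, $n$ and $q$. It is governed by the growth of the affine hull of the sample, and no estimator attains a smaller order throughout a density neighborhood of $P$. One Gaussian elimination yields a confidence ball with guaranteed level in finite samples. When no atom of $P$ exceeds $1/2$, its risk is locally minimax up to a factor depending only on the level. For nondegenerate log-concave $P$ the constant factors disappear: as $q\to\infty$, whatever the sample size, the distance is asymptotically equivalent to its expectation under the normal law.

*Key words and phrases.* Confidence set, half-space, affine invariance, local minimax, log-concave distribution, universality.

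## 1. Introduction

On the line, one critical value serves the Kolmogorov–Smirnov band for all continuous distributions. Beran and Millar (1986) extended the band to $\mathbb R^q$ by means of half-spaces. Their confidence set is affine invariant and applies to discrete, continuous and singular distributions alike. Its critical value, however, depends on the unknown distribution. They estimated that value by bootstrapping and justified the estimate for fixed $q$. This paper describes the dependence itself, with no restriction on the relation between dimension and sample size.

**1.1. Half-spaces and affine hulls.** Let $X_1,X_2,\dots$ be i.i.d. with distribution $P$ on $\mathbb R^q$, and let $\hat P_n$ be the empirical distribution of the first $n$. Let $S_q$ be the unit sphere. Define

$$d(P,Q)=\sup_A|P(A)-Q(A)|,\tag{1.1}$$

where $A$ ranges over open and closed half-spaces. Complementation and monotone limits show that $d(P,Q)$ is also the supremum of $P(A)-Q(A)$ over closed half-spaces. By the bounded differences inequality, the upper $\alpha$-point of $d(\hat P_n,P)$ lies within $C_\alpha n^{-1/2}$ of its mean. The mean is therefore the main object of study.

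Write aff for affine hull, and put

$$\pi_m=\Pr[X_{m+1}\notin\operatorname{aff}(X_1,\dots,X_m)],\qquad \psi_n(P)=\frac1{\sqrt n}\sum_{m=1}^n\frac{\pi_m}{\sqrt m}.\tag{1.2}$$

The sequence $\pi_m$ is nonincreasing. Theorem 1 shows that, with universal constants and no assumptions,

$$E_P\,d(\hat P_n,P)\asymp\psi_n(P).\tag{1.3}$$

Thus moments, tails, smoothness and shape affect the mean by at most a constant factor. Only exact affine dependence among the observations can change its order.

Two extreme cases of (1.3) are familiar. Vapnik–Červonenkis theory gives the worst-case order $\min\{1,(q/n)^{1/2}\}$; see Kontorovich and Larsen (2026) for recent refinements. Its sharpness for points in general position is closely tied to the function counting theorem of Cover (1965), and Balcan and Long (2013) give related lower bounds for learning under log-concave laws. For categorical data, $d$ is the variation distance, whose mean was estimated by Berend and Kontorovich (2013). I know of no earlier formula that covers all distributions. The lower bound uses the radial scaling of Barthe (1998) and Forster (2002), which Diakonikolas, Kane and Tzamos (2021) applied to learning half-spaces under arbitrary distributions.

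**1.2. Confidence sets and risk.** Following Beran and Millar, but omitting their factor $n^{1/2}$, define the risk at $Q$ of a confidence ball $\mathcal C$ by

$$E_Q\sup_{Q'\in\mathcal C}d(Q',Q).\tag{1.4}$$

Their exact algorithm for $d$ takes time exponential in $q$. Theorem 2 gives a ball whose radius is found by Gaussian elimination and whose level is guaranteed for every $P$, $n$ and $q$. If no atom of $P$ exceeds $1/2$, its maximum risk near $P$ is within a factor $C_\alpha$ of the smallest possible. For categorical data, empirical bounds in this spirit are due to Cohen, Kontorovich and Wolfer (2020).

**1.3. Distribution-free radii in high dimension.** Let $\gamma$ be the standard normal law on $\mathbb R^q$, and put

$$\mu_{n,q}=E_\gamma\,d(\hat P_n,\gamma).\tag{1.5}$$

Theorem 3 shows that $d(\hat P_n,P)/\mu_{n,q}\to1$ as $q\to\infty$, uniformly in $n$ and in nondegenerate log-concave $P$. The normal law is also asymptotically least favorable in a larger class, defined in Section 2.3, that allows heavy tails and $o(q)$ latent factors.

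The principal case is $n$ proportional to $q$. It lies outside the range of Gaussian approximations such as those of Chernozhukov, Chetverikov, Kato and Koike (2026), and the bootstrap can fail completely there (Section 3.1). Bickel, Kur and Nadler (2018) and Montanari and Zhou (2022, 2024) studied the projections of a *normal* sample in this regime. The universality theorem of Montanari and Saeed (2022) restricts the optimization to directions whose projections are nearly normal. Most directions have this property for a log-concave law (Klartag, 2007), but the supremum in (1.1) includes all the others. The proof of Theorem 3 shows that an exceptional direction acts as a random threshold, and that a random threshold never helps.

## 2. Properties of the distance and of confidence sets

The three theorems are proved here from the propositions in Section 4. The letters $c,C$ denote positive universal constants, and $\sigma_i$ denote independent random signs.

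### 2.1. The order of the distance and a local minimax bound

Define

$$\mathcal U(P)=\{Q:\tfrac12\le dQ/dP\le\tfrac32\},\qquad \rho_n(P)=\inf_{\tilde P}\sup_{Q\in\mathcal U(P)}E_Q\,d(\tilde P,Q).$$

The infimum is over all estimators based on $n$ observations. They may depend on $P$.

**THEOREM 1.** *For all $q\ge1$, all $n\ge1$ and every distribution $P$ on $\mathbb R^q$,*

$$c\,\psi_n(P)\le\rho_n(P)\le\sup_{Q\in\mathcal U(P)}E_Q\,d(\hat P_n,Q)\le\tfrac92E_P\,d(\hat P_n,P)\le C\psi_n(P).\tag{2.1}$$

Letting $n\to\infty$ shows that the expected supremum of the limiting Gaussian process, which enters Beran and Millar's minimax bound, has order $\sum_{m\ge1}\pi_m m^{-1/2}$.

**PROOF.** The second inequality is immediate.

*The last inequality.* For any point $x_0$, complementation allows the supremum in (1.1) to be restricted to half-spaces that omit $x_0$. Symmetrization gives

$$E_P\,d(\hat P_n,P)\le\frac2nE\sup_{A\not\ni x_0}\Big|\sum_{i\le n}\sigma_i1_A(X_i)\Big|.$$

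Average over $x_0\sim P$ and apply Proposition 1 to the $n+1$ points $x_0,X_1,\dots,X_n$. The result is $E_P\,d(\hat P_n,P)\le10C_0\psi_n(P)$.

*The third inequality.* Let $G_n(P)=E\sup_A|\sum_{i\le n}\{1_A(X_i)-1_A(X_i')\}|$, where the $X_i'$ form an independent sample. Then

$$nE_P\,d(\hat P_n,P)\le G_n(P)\le2nE_P\,d(\hat P_n,P).$$

Averaging over deleted summands shows that $G_n(P)/n$ is nonincreasing. If $Q\in\mathcal U(P)$, then $P\otimes P=\frac49Q\otimes Q+\frac59\Gamma$ for an exchangeable probability measure $\Gamma$. Summands drawn from $\Gamma$ have mean zero. With $N$ binomial$(n,4/9)$, Jensen's inequality therefore gives

$$G_n(P)\ge E\,G_N(Q)\ge\tfrac49G_n(Q),$$

which proves the claim.

*The first inequality.* Fix $x_0$ and define

$$\theta_m(x)=\Pr[x\notin\operatorname{aff}(x_0,X_1,\dots,X_{m-1})],\qquad w(x)=\sum_{m\le n}\theta_m(x).$$

Let $B$ consist of those $X_m-x_0$, $m\le n$, for which $X_m\notin\operatorname{aff}(x_0,X_1,\dots,X_{m-1})$. This random set is linearly independent, and

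$$E\sum_{v\in B}f(v)=\int w(x)f(x-x_0)\,P(dx)$$

for bounded measurable $f$. Take the matrix $T$ supplied by Proposition 2. Put $u(x)=T(x-x_0)/|T(x-x_0)|$, with $u(x_0)=0$, and $a(x)=\frac14\{w(x)/n\}^{1/2}$. Then

$$0\le a\le\tfrac14,\qquad a(x_0)=0,\qquad n\int a^2uu^{\mathsf T}dP\preceq\tfrac18I.\tag{2.2}$$

For numbers $\theta_m\in[0,1]$, comparison with the integral of $t^{-1/2}$ gives

$$\sum_m\theta_m m^{-1/2}\le2\Big(\sum_m\theta_m\Big)^{1/2}.\tag{2.3}$$

The average of $\int\theta_m\,dP$ over $x_0\sim P$ is $\pi_m$. Hence the average of $\int a\,dP$ is at least $\psi_n(P)/8$.

For $z\in\mathbb R^q$ let $f_z(x)=a(x)\tanh\langle z,u(x)\rangle$, and let $Q_z$ have density $1+f_z-Pf_z$ with respect to $P$. Then $Q_z\in\mathcal U(P)$. By (2.2), the Fisher information of $n$ observations in any unit direction $v$ is at most

$$2n\int a^2\langle v,u\rangle^2dP\le\tfrac14.$$

Give the parameter a standard normal prior, and denote it by $Z$. Apply the van Trees inequality (Gill and Levit, 1995) along $v$. For every statistic $J$,

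$$E(J-\tanh\langle Z,v\rangle)^2\ge\tfrac45\{E\tanh'\langle Z,v\rangle\}^2=:c_1.\tag{2.4}$$

The constant $c_1>0$ is universal. Let $Z'$ be a second draw from the posterior, conditionally independent of $Z$ given the data. Put

$$\Delta(x)=\tanh\langle Z,u(x)\rangle-\tanh\langle Z',u(x)\rangle.$$

For $x\ne x_0$, (2.4) gives $E\Delta(x)^2\ge2c_1$. Since $|\Delta|\le2$, it follows that $E|\Delta(x)|\ge c_1$.

The function $h(x)=\operatorname{sign}\langle Z-Z',u(x)\rangle$ is a difference of indicators of open half-spaces, and $h\Delta=|\Delta|$. Consequently

$$2d(Q_Z,Q_{Z'})\ge\int a|\Delta|\,dP-(Pf_Z-Pf_{Z'})\,Ph.\tag{2.5}$$

Here $|Ph|\le1-P\{x_0\}$. By (2.2), the map $z\mapsto Pf_z$ has Lipschitz constant at most $(8n)^{-1/2}$. Both $Z$ and $Z'$ are standard normal, so the Gaussian Poincaré inequality gives $E|Pf_Z-Pf_{Z'}|\le n^{-1/2}$.

For every estimator, the triangle inequality and the symmetry between $Z$ and $Z'$ give $E\,d(Q_Z,Q_{Z'})\le2E\,d(\tilde P,Q_Z)$. Thus

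$$4\rho_n(P)\ge c_1\int a\,dP-(1-P\{x_0\})n^{-1/2}.$$

Averaging over $x_0\sim P$ yields

$$4\rho_n(P)\ge c_1\psi_n(P)/8-\pi_1n^{-1/2}.\tag{2.6}$$

It remains to absorb the last term. By Fubini's theorem, some $s\in S_q$ satisfies $\Pr[\langle s,X_1\rangle\ne\langle s,X_2\rangle]=\pi_1$. If $t$ is a median of $\langle s,X_1\rangle$, then $\Pr[\langle s,X_1\rangle\ne t]\ge\pi_1/2$. One of the two open half-spaces bounded by $\{\langle s,x\rangle=t\}$, say $A$, therefore has mass $p\in[\pi_1/4,1/2]$.

Let $Q\in\mathcal U(P)$ have density $1+(1_A-p)/(2\sqrt n)$. Then $d(P,Q)\ge\pi_1/(16\sqrt n)$ and $\chi^2(Q,P)\le1/(16n)$. The variation distance between $P^n$ and $Q^n$ is thus below $1/2$. The two-point bound gives $\rho_n(P)\ge\pi_1/(64\sqrt n)$. Together with (2.6), this gives $68\rho_n(P)\ge c_1\psi_n(P)/8$. □

### 2.2. A confidence ball computed by Gaussian elimination

For points $x_1,\dots,x_n$ and $k\ge0$, let $F_k$ be the affine hull of the first $\min(2^k,n)$ points. Let $D_k=\dim F_k$, and let $N_k$ count the indices $i\le n$ with $x_i\notin F_k$. Define

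$$V_n=\frac1n\sum_{k\ge0}(D_{k+1}N_k)^{1/2}.\tag{2.7}$$

This quantity is affine invariant. Gaussian elimination computes it in $O(nq\min(n,q))$ exact arithmetic operations. Evaluate $V_n$ at the sample and, with $C_0$ as in Proposition 1, put

$$\hat r_n=2C_0V_n+\frac2{\sqrt n}+3\Big\{\frac{\log(2/\alpha)}{2n}\Big\}^{1/2},\qquad\mathcal C_n=\{Q:d(\hat P_n,Q)\le\hat r_n\}.$$

**THEOREM 2.** *Fix $\alpha\in(0,1)$. For all $P$, $n$ and $q$, the ball $\mathcal C_n$ contains $P$ with probability at least $1-\alpha$. If no atom of $P$ exceeds $1/2$, the maximum over $\mathcal U(P)$ of its risk (1.4) is at most $C_\alpha\psi_n(P)$, where $C_\alpha$ depends only on $\alpha$. Every ball with data-dependent center and radius has maximum risk at least $c\psi_n(P)$ over $\mathcal U(P)$.*

**PROOF.** With probability at least $1-\alpha$,

$$d(\hat P_n,P)\le\frac2nE_\sigma\sup_A\sum_i\sigma_i1_A(X_i)+3\Big\{\frac{\log(2/\alpha)}{2n}\Big\}^{1/2}$$

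(Mohri, Rostamizadeh and Talwalkar, 2018, Theorem 3.3). Replacing a half-space that contains $X_1$ by its complement costs at most $|\sum_i\sigma_i|$. Proposition 1 therefore bounds the right side by $\hat r_n$.

The risk at $Q$ is at most $E_Q\,d(\hat P_n,Q)+E_Q\hat r_n$. Since $n\psi_n$ is nondecreasing, Proposition 1 gives $E_QV_n\le5\psi_n(Q)$. For $Q\in\mathcal U(P)$, Theorem 1 gives $\psi_n(Q)\le C\psi_n(P)$. The condition on atoms implies $\pi_1\ge1/2$, and hence $n^{-1/2}\le2\psi_n(P)$. This proves the upper bound. The lower bound follows by applying Theorem 1 to the center of the ball. □

### 2.3. The normal law determines the radius for log-concave distributions

Let $\mathcal M(q,l)$ consist of the distributions on $\mathbb R^q$ of

$$X=M+RY,\tag{2.8}$$

subject to the following conditions. The vector $Y$ is centered and log-concave, with nonsingular covariance. The pair $(M,R)$ is independent of $Y$, the scalar $R$ is positive, and $M$ takes values in an affine subspace of dimension at most $l$.

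No moments of $M$ or $R$ are required. The class includes multivariate $t$ laws, location mixtures of $l+1$ copies of a log-concave law, and models with $l$ arbitrary factors and independent log-concave noise.

**THEOREM 3.** *Let $q\to\infty$, and let $n\ge1$ and $P$ depend on $q$ in any manner.*

(a) *If $P\in\mathcal M(q,l)$ with $l=o(q)$, then $E\{d(\hat P_n,P)/\mu_{n,q}-1\}^+\to0$.*

(b) *If $P$ is log-concave with nonsingular covariance, then $E|d(\hat P_n,P)/\mu_{n,q}-1|\to0$.*

For fixed $\varepsilon>0$, the ball about $\hat P_n$ of radius $(1+\varepsilon)\mu_{n,q}$ therefore has coverage tending to one, uniformly over the class in (a). With radius $(1-\varepsilon)\mu_{n,q}$, coverage tends to zero uniformly over the class in (b).

**PROOF.** By passing to subsequences, assume either that $n\ge\delta q$ for a fixed $\delta>0$ or that $n/q\to0$. Consider the first case.

For $\gamma$, the probability $\pi_m$ equals one if $m\le q$ and zero otherwise. By Theorem 1, $\mu_{n,q}$ has order $(q/n)^{1/2}$, with constants depending on $\delta$. The variance of $d(\hat P_n,P)$ is at most $1/n=o(\mu_{n,q}^2)$. It is thus enough to compare expectations with error $o((q/n)^{1/2})$.

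By affine invariance, take $Y$ isotropic, that is, with identity covariance. Write $\omega=(M,R)$, and let $\nu_n$ be the centered empirical measure of $n$ copies of $(Y,\omega)$. Call an extended real function $\tau(\omega)$ a *threshold*, and put

$$H(s,\tau)=\{\langle s,Y\rangle\le\tau(\omega)\},\qquad s\in S_q.$$

The event $\{\langle s,X\rangle\le t\}$ has this form with $\tau=(t-\langle s,M\rangle)/R$. These thresholds lie in a linear space $\mathcal V$ of dimension at most $l+1$.

*Upper bound.* Fix $\eta>0$. Take $L,\mathcal N,\mathcal T$ from Proposition 6, then $k,\varepsilon$ from Proposition 5, and then $\mathcal E$, $e(s)$ and $\bar s$ from Proposition 4.

Fix $(e,\tau)\in\mathcal E\times\mathcal T$, and let $I=\{s\in\mathcal N:e(s)=e\}$. With $Z$ an independent standard normal vector, define

$$B_s=\{\langle e,Y\rangle+(1-|e|^2)^{1/2}\langle\bar s,Z\rangle\le\tau(\omega)\},\qquad s\in I.$$

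Conditioning on $\omega$ and applying Proposition 4 shows that the families $H(s,\tau)$ and $B_s$ satisfy the hypothesis of Proposition 5.

Moreover $B_s=\{\langle\bar s,Z\rangle\le\Theta\}$, where the extended real variable $\Theta$ is independent of $Z$ and is the same for all $s\in I$. All the $B_s$ have probability $p=E\Phi(\Theta)$. By Proposition 3, replacing $\Theta$ by $\Phi^{-1}(p)$ can only increase the expected maximum of their centered empirical process. After this replacement the events are half-spaces for a normal sample. Hence

$$E\max_{s\in I}\nu_n(H(s,\tau))\le\mu_{n,q}+\eta(q/n)^{1/2}.\tag{2.9}$$

The number of pairs $(e,\tau)$ is $N=e^{o(q)}$. Changing one observation changes each maximum in (2.9) by at most $1/n$. By the bounded differences inequality, maximizing over the pairs adds at most $\{\log N/(2n)\}^{1/2}$ to the expectation. Proposition 6 now gives

$$E\,d(\hat P_n,P)\le\mu_{n,q}+\{2\eta+o(1)\}(q/n)^{1/2}.$$

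*Lower bound in* (b). Take $X=Y$. Apply Proposition 6 to $\gamma$, so that the thresholds in $\mathcal T$ are constants, and adjoin $-\infty$ to $\mathcal T$. Then $D(s)=\max_{t\in\mathcal T}\nu_n(H(s,t))$ is nonnegative, and $|\mathcal N\times\mathcal T|\le e^{2Lq}$ for large $q$.

Take $k$ and $\varepsilon\le\eta$ from Proposition 5, with $2L$ in place of $L$. Let $G$ be the set in Proposition 4, applied to $P$, on which $e(s)=0$ and $\bar s=s$. If $U$ is a uniformly distributed orthogonal matrix, the invariance of $\gamma$ gives

$$E_UE_\gamma\max_{s\in U\mathcal N\cap G}D(s)=E_UE_\gamma\max_{s\in\mathcal N:\,Us\in G}D(s)\ge(1-\eta)E_\gamma\max_{s\in\mathcal N}D(s).$$

An empty maximum is read as zero. The inequality holds because the maximizer over $\mathcal N$ is mapped into $G$ with probability at least $1-\eta$.

Fix a matrix $U$ that attains at least this average. Propositions 4 and 5 compare $P$ with $\gamma$ on the half-spaces indexed by $(U\mathcal N\cap G)\times\mathcal T$. They give

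$$E_P\,d(\hat P_n,P)\ge(1-\eta)\{\mu_{n,q}-\eta(q/n)^{1/2}\}-\eta(q/n)^{1/2}.$$

Since $\eta$ is arbitrary, the first case is proved.

*The case $n/q\to0$.* For $m\le q$ normal observations, the mean is independent of the centered sample. The distance $h$ from the origin to their affine hull therefore satisfies $mh^2\sim\chi^2_{q-m+1}$. A half-space of mass $1-\Phi(h)$ contains them all. Hence, for $0<\delta<1$,

$$\liminf_{q\to\infty}\mu_{\lceil\delta q\rceil,q}\ge\Phi\big((\delta^{-1}-1)^{1/2}\big).$$

The expectation of $d(\hat P_n,P)$ is nonincreasing in $n$. Apply the first case with sample size $\lceil\delta q\rceil$ and let $\delta\to0$. This shows that $E\,d(\hat P_n,P)\to1$ for nondegenerate log-concave $P$, including $\gamma$. Since $d\le1$, both assertions follow. □

### 2.4. Limitations

The constants in Theorems 1 and 2 have not been optimized, and $\mathcal C_n$ is not proposed as a competitor of the bootstrap in small dimensions. Theorem 3 is a first-order statement without a rate. It does not provide a set of exact asymptotic level $1-\alpha$, or a fast method for evaluating $\mu_{n,q}$.

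## 3. Examples

**3.1. Continuous and directional data.** Suppose $P$ charges no hyperplane. Examples include laws with a density and Fisher distributions on a sphere. Then $\pi_m=1$ exactly when $m\le q$, and $\pi_m=0$ otherwise. Every such law satisfies

$$E\,d(\hat P_n,P)\asymp\min\{1,(q/n)^{1/2}\}.$$

If $n\le q$, the sample lies in a hyperplane, so $d(\hat P_n,P)\ge1/2$. The sample is also affinely independent. The bootstrap distance is therefore the fraction of observations omitted from the resample, which tends to $e^{-1}$. For fixed $\alpha$ and all large $n\le q$, the bootstrap ball has coverage zero.

Theorem 3 cannot be extended to all these laws. Let $P$ be atomless on the curve $(t,t^2,\dots,t^q)$, and let $n=\lfloor q/2\rfloor$. If $t_i$ are the observed parameters, the inequality $\prod_i(t-t_i)^2\le0$ defines a half-space of mass zero that contains the sample. Thus $d(\hat P_n,P)=1$.

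For normal data, by contrast, $d>1-\varepsilon$ with $\varepsilon<1/2$ forces the sample second moment matrix to have an eigenvalue above $(1-\varepsilon)\Phi^{-1}(\varepsilon)^2$. Its largest eigenvalue converges to $(1+\sqrt2)^2$. Hence $\limsup\mu_{n,q}<1$.

**3.2. Singular data.** Let $P=(1-\varepsilon)P_0+\varepsilon P_1$ with $0<\varepsilon\le1/2$. Suppose $P_1$ charges no hyperplane, while $P_0$ lives on a flat of dimension $1\le r\le q/2$ and charges no proper subflat. Then

$$E\,d(\hat P_n,P)\asymp\min\{1,(r/n)^{1/2}\}+\min\{\varepsilon,(\varepsilon q/n)^{1/2}\}.$$

For the lower bound, $\pi_m=1$ when $m\le r$, and Markov's inequality gives $\pi_m\ge\varepsilon/2$ when $m\le q/(4\varepsilon)$. For the upper bound, apply (2.3) to each component. The mean waiting times for $r+1$ points from $P_0$ and for $q+1$ points from $P_1$ are at most $2(r+1)$ and $(q+1)/\varepsilon$.

**3.3. Categorical data.** If $P$ puts masses $p_j\le1/2$ on affinely independent points, then $\pi_m=\sum_jp_j(1-p_j)^m$. Formula (1.3) reduces to the known order $\sum_j\min\{p_j,(p_j/n)^{1/2}\}$.

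## 4. Auxiliary results

The following standard facts will be used. For (F1) and (F2) see van der Vaart and Wellner (1996, Sections 2.6 and 2.14). Fact (F3) follows from Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1).

**(F1)** For a class of sets of VC dimension at most $v\ge1$ and any $N$ points, $E\sup_A|\sum_i\sigma_i1_A(x_i)|\le C(vN)^{1/2}$.

**(F2)** Let $f$ range over a linear space of real functions of dimension at most $v$. Under every probability measure, the classes $\{\arctan f\}$ and $\{1_{f\le0}\}$ have $L^2$ covering numbers at most $(C/\rho)^{Cv}$ at radius $\rho\le1$. The centered empirical measure $\nu_n$ has expected supremum at most $C(v/n)^{1/2}$ over the functions $|\arctan f-\arctan f'|$.

**(F3)** For the sets $\{f\le0\}$ in (F2) and $0<\lambda\le1$,

$$E\sup_{P(A\triangle A')\le\lambda}|\nu_n(A)-\nu_n(A')|\le C\Big\{\frac{v\lambda\log(e/\lambda)}n\Big\}^{1/2}+\frac{Cv\log(e/\lambda)}n.$$

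**(F4)** If $Y$ is isotropic and log-concave in $\mathbb R^q$, its unit projections have densities bounded by one and uniformly exponential tails (Lovász and Vempala, 2007). Also $\operatorname{Var}f(Y)\le\Lambda E|\nabla f(Y)|^2$ with $\Lambda=C\log(q+1)$ (Klartag, 2023).

### 4.1. Random signs on a chain of flats

**PROPOSITION 1.** *There is a universal $C_0$ such that, for any $x_1,\dots,x_n$ and with $V_n$ as in (2.7),*

$$E\sup_{A\not\ni x_1}\Big|\sum_i\sigma_i1_A(x_i)\Big|\le C_0nV_n.$$

*For an i.i.d. sample, $(n+1)E_PV_{n+1}\le5n\psi_n(P)$.*

**PROOF.** Points in $F_0=\{x_1\}$ contribute nothing. The set $F_{k+1}\setminus F_k$ contains at most $N_k$ of the points. If it is nonempty, half-spaces have VC dimension at most $D_{k+1}+1\le2D_{k+1}$ on it. Apply (F1) and sum over $k$.

For a sample of size $n+1$, only indices with $2^k\le n$ contribute. Put $r_k=ED_{k+1}$. Then $r_k=\sum_{m\le n,\ m<2^{k+1}}\pi_m$, and monotonicity gives $EN_k\le n\pi_{2^k}\le n2^{-k}r_k$. By the Cauchy–Schwarz inequality,

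$$(n+1)EV_{n+1}\le\sqrt n\sum_{2^k\le n}2^{-k/2}r_k\le\sqrt n\sum_{m\le n}\pi_m\sum_{k:\,2^{k+1}>m}2^{-k/2}\le5n\psi_n(P).\qquad\square$$

### 4.2. Radial scaling of a random basis

The next proposition is a form of the theorems of Barthe (1998) and Forster (2002), proved by their variational method.

**PROPOSITION 2.** *Let $B$ be a random linearly independent subset of $\mathbb R^q$. There is a nonrandom invertible matrix $T$ such that*

$$E\sum_{v\in B}\frac{(Tv)(Tv)^{\mathsf T}}{|Tv|^2}\preceq2I.$$

**PROOF.** Normalize the vectors and complete $B$ to a basis by adding coordinate vectors. This can only increase the left side. Choose $\delta\in(0,1)$ so that $G=\{|\det B|\ge\delta\}$ has probability at least $1-1/(2q)$. By Hadamard's inequality,

$$J(T)=E\,1_G\Big(\sum_{v\in B}\log|Tv|-\log|\det T|\Big)\ge\log\delta.$$

Take $T$ with $J(T)$ within $1/25$ of its infimum. For a unit vector $z$, let $m=E\,1_G\sum_v\langle z,Tv\rangle^2/|Tv|^2$. For unit $u$ and $t\ge0$,

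$$\log|e^{-tzz^{\mathsf T}}u|=\tfrac12\log\{1+\langle z,u\rangle^2(e^{-2t}-1)\}\le-(t-t^2)\langle z,u\rangle^2.$$

Therefore $J(e^{-tzz^{\mathsf T}}T)-J(T)\le t-m(t-t^2)$. If $m\ge3/2$, the choice $t=1/6$ lowers $J$ by at least $1/24$, which is impossible. The complement of $G$ contributes at most $1/2$ to the quadratic form in the statement. □

### 4.3. Random thresholds

**PROPOSITION 3.** *Let $K\subset S_q$ be finite and nonempty. Let $(Z_i,\Theta_i)$ be i.i.d., with $Z_i$ standard normal and $\Theta_i\in[-\infty,\infty]$ independent of $Z_i$. Put $p=E\Phi(\Theta_1)$. Then*

$$E\max_{s\in K}\sum_{i\le n}1\{\langle s,Z_i\rangle\le\Theta_i\}\le E\max_{s\in K}\sum_{i\le n}1\{\langle s,Z_i\rangle\le\Phi^{-1}(p)\}.$$

**PROOF.** For nonempty $K'\subset K$, the density of $\min_{s\in K'}\langle s,Z\rangle$ at $t$ is

$$\Phi'(t)\sum_{s\in K'}\Pr\big[\langle s'-\langle s,s'\rangle s,Z\rangle>(1-\langle s,s'\rangle)t\ \text{ for all }s'\in K'\setminus\{s\}\big].$$

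Each probability is nonincreasing in $t$. This observation goes back to Ylvisaker (1968); see also Chernozhukov, Chetverikov and Kato (2015). It follows that

$$g(y)=\Pr\Big[\min_{s\in K'}\langle s,Z\rangle\le\Phi^{-1}(y)\Big]$$

is concave on $[0,1]$.

Condition on all observations except the $i$th, and let $K'$ be the set of maximizers of their sum. The sums are integers. Adding the $i$th observation therefore raises the maximum by one if $\min_{s\in K'}\langle s,Z_i\rangle\le\Theta_i$, and otherwise leaves it unchanged. The conditional expected increase is $Eg(\Phi(\Theta_i))\le g(p)$. Replace the thresholds one at a time. □

### 4.4. All projections of a log-concave vector

The next proof uses Gaussian width as a measure of complexity, as in Eldan (2018), and a decomposition of the kind described by Gowers (2010). Estimates for cumulants and Appell polynomials are central to the recent work of Bizeul, Klartag and Lehec (2026) and Balasubramanian and Kasiviswanathan (2026) on the Poincaré constant. Only (F4) is needed here.

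**PROPOSITION 4.** *Fix $k\ge1$ and $\varepsilon>0$. For all sufficiently large $q$ and every isotropic log-concave $Y$ in $\mathbb R^q$, there are a set $\mathcal E$ of at most $e^{\sqrt q}$ points of the unit ball and maps $s\mapsto e(s)\in\mathcal E$ and $s\mapsto\bar s\in S_q$ on $S_q$ with the following properties.*

(i) *If $e(s_1)=\dots=e(s_k)=e$, the distribution functions of*

$$\big(\langle s_i,Y\rangle\big)_{i\le k}\quad\text{and}\quad\big(\langle e,Y\rangle+(1-|e|^2)^{1/2}\langle\bar s_i,Z\rangle\big)_{i\le k}\tag{4.1}$$

*differ everywhere by at most $\varepsilon$. Here $Z$ is standard normal and independent of $Y$.*

(ii) *On a subset of $S_q$ of uniform probability at least $1-\varepsilon$, one has $e(s)=0$ and $\bar s=s$.*

**PROOF.** *Reduction to cumulants.* There are $j_0\ge3$ and $\delta>0$, depending only on $k$ and $\varepsilon$, such that (i) holds whenever the joint cumulants of the two vectors agree within $\delta$ through order $j_0$.

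Otherwise, take a sequence of counterexamples with $j_0\to\infty$ and $\delta\to0$. By (F4), both vectors have uniformly exponential tails. Along a subsequence they converge weakly, with all moments, to the same limit. The first vector has marginal densities bounded by one, so the limiting distribution function is continuous. Both convergences are then uniform, a contradiction.

*A bound for the cumulant tensors.* Let $\phi(z)=\log Ee^{\langle z,Y\rangle}$ near zero, and let $\kappa_j=\nabla^j\phi(0)$. Define polynomials $\mathbf A_a$, with values in the symmetric tensors, by

$$e^{\langle z,x\rangle-\phi(z)}=\sum_{a\ge0}\langle\mathbf A_a(x),z^{\otimes a}\rangle.$$

Then $\mathbf A_0=1$ and $E\mathbf A_a(Y)=0$ for $a\ge1$. For a symmetric tensor $T$ with slices $T_i$, one has $\partial_i\langle\mathbf A_a,T\rangle=\langle\mathbf A_{a-1},T_i\rangle$. Induction using (F4) gives

$$E\langle\mathbf A_a(Y),T\rangle^2\le\Lambda^a\|T\|_{\rm HS}^2.$$

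Thus $B_{ab}=E[\mathbf A_a(Y)\otimes\mathbf A_b(Y)]$, viewed as a bilinear form on tensors of orders $a$ and $b$, has operator norm at most $\Lambda^{(a+b)/2}$. Multiplying two generating functions and taking expectations gives

$$\phi(y+z)-\phi(y)-\phi(z)=\log\Big\{1+\sum_{a,b\ge1}B_{ab}(y^{\otimes a},z^{\otimes b})\Big\}.$$

Compare the terms of bidegree $(a,b)$. On symmetric tensors, $\kappa_{a+b}$ is a fixed finite linear combination of tensor products of the forms $B_{a'b'}$. Operator norms multiply under tensor products, and symmetrization is a contraction. Hence, as a $q^a\times q^b$ matrix,

$$\|\kappa_{a+b}\|_{\rm op}\le C_{a,b}\Lambda^{(a+b)/2},\qquad a,b\ge1.\tag{4.2}$$

Let $\mathcal K$ be the closed convex hull of the vectors $\kappa_j(u_1,\dots,u_{j-1},\cdot)$, where $3\le j\le j_0$ and $|u_i|\le1$. Put $\|v\|_*=\sup_{x\in\mathcal K}\langle x,v\rangle$. The set $\mathcal K$ is symmetric. By the tail bound in (F4), it lies in a ball whose radius $C_1$ depends only on $j_0$.

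For each $j$, regard $\kappa_j(Z,\cdot)$ as a $q\times q^{j-2}$ Gaussian matrix series $\sum_iZ_iT_i$. Its operator norm dominates $\sup\kappa_j(u_1,\dots,u_{j-1},Z)$. The matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) bounds its expected norm by $\{2v\log(q+q^{j-2})\}^{1/2}$, where

$$v=\max\Big\{\Big\|\sum T_iT_i^{\mathsf T}\Big\|,\ \Big\|\sum T_i^{\mathsf T}T_i\Big\|\Big\}.$$

These two norms are the squares of the norms in (4.2) for $(a,b)=(1,j-1)$ and $(j-2,2)$. For large $q$, therefore,

$$E\|Z\|_*\le(\log q)^{j_0}.\tag{4.3}$$

*The decomposition.* Fix an integer $J$. Given $s\in S_q$, let $y_i$ be the nearest point to $s$ in $2^i\mathcal K$, and put $v_i=s-y_i$, for $0\le i\le J$. Then $|y_i|,|v_i|\le1$, and

$$\theta_i:=\langle v_i,y_i\rangle=2^i\|v_i\|_*\in[0,1].$$

Since $(1+\theta_i)y_i\in2^{i+1}\mathcal K$,

$$|v_{i+1}|^2\le|v_i-\theta_iy_i|^2\le|v_i|^2-\theta_i^2.$$

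Some $i<J$ consequently has $\theta_i\le J^{-1/2}$.

Let $\mathcal E$ be a $J^{-1/2}$-net, containing zero, of the intersection of $2^J\mathcal K$ with the unit ball. By Sudakov's inequality and (4.3), it can be chosen with

$$\log|\mathcal E|\le CJ4^J(\log q)^{2j_0}\le\sqrt q$$

for large $q$. If $\|s\|_*\le J^{-1/2}$, put $e(s)=0$. Otherwise let $e(s)$ be a net point nearest to the selected $y_i$. In both cases $v=s-e(s)$ satisfies

$$\|v\|_*\le(1+C_1)J^{-1/2},\qquad|\langle v,e(s)\rangle|\le4J^{-1/2}.\tag{4.4}$$

Set $\bar s=v/|v|$, choosing any unit vector if $v=0$. Assertion (ii) follows from (4.3) and Markov's inequality, because the mean of $\|s\|_*$ over $S_q$ is $E\|Z\|_*/E|Z|\to0$.

It remains to compare the cumulants in (4.1). Both vectors are centered. For $3\le j\le j_0$, every joint cumulant of the second vector equals $\kappa_j(e,\dots,e)$. By telescoping and (4.4), the corresponding cumulant of the first differs from it by at most $j(1+C_1)J^{-1/2}$.

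Finally, $|v|^2=1-|e|^2-2\langle v,e\rangle$ implies $|(1-|e|^2)^{1/2}\bar s-v|\le3J^{-1/4}$. With (4.4), this shows that the covariances differ by $O(J^{-1/4})$. Choosing $J$ large makes all these differences at most $\delta$. □

### 4.5. Comparison of two families of events

The next argument is a Lindeberg replacement with a smoothed maximum, as in Chatterjee (2006).

**PROPOSITION 5.** *Given $\eta,\delta,L>0$, there are $k$ and $\varepsilon>0$ with the following property. Let $(A_a)$ and $(B_a)$ be families of events indexed by the same nonempty set, of size at most $e^{Lq}$. Suppose that corresponding intersections of at most $k$ events have probabilities differing by at most $\varepsilon$. Then, for $n\ge\delta q$, the expected maxima of the two centered empirical measures differ by at most $\eta(q/n)^{1/2}$.*

**PROOF.** Put $K=2L/\eta$ and $\beta=K(q/n)^{1/2}$, so that $\beta\le\beta_0:=K\delta^{-1/2}$. The function $F(z)=\beta^{-1}\log\sum_ae^{\beta z_a}$ satisfies

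$$0\le F(z)-\max_az_a\le\tfrac12\eta(nq)^{1/2}.$$

Evaluate $F$ at the sum of $n$ centered indicator vectors, and exchange the summands one at a time. Conditionally on the others, a summand $\xi$ contributes $\beta^{-1}\log\langle e^{\beta\xi}\rangle$. Here the brackets denote an average over indices, with weights independent of $\xi$.

Put $u=\langle e^{\beta\xi}-1\rangle/\beta$ and $\ell(z)=\{\log(1+z)-z\}/z^2$. Then

$$\beta^{-1}\log\langle e^{\beta\xi}\rangle=\langle\xi\rangle+\beta\Big\{\Big\langle\frac{e^{\beta\xi}-1-\beta\xi}{\beta^2}\Big\rangle+u^2\ell(\beta u)\Big\}.\tag{4.5}$$

The first term has mean zero for both families. Since $|\xi_a|\le1$, the argument of $\ell$ lies in $[e^{-\beta_0}-1,e^{\beta_0}-1]$, where $\ell$ is continuous.

Approximate $\ell$ by a polynomial and then truncate the exponential series. The expression in braces is thereby approximated, uniformly within $\eta/(8K)$, by a polynomial in finitely many of the averages $\langle\xi^j\rangle$. Its degree and coefficients are bounded in terms of $\eta,\delta,L$.

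The expectation of this polynomial is a bounded linear combination of averages of mixed moments $E\xi_{a_1}\cdots\xi_{a_j}$, with $j$ at most some $k$. Those moments are fixed polynomials in the intersection probabilities. For small $\varepsilon$, the expectations of the braces in (4.5) therefore differ between the two families by at most $\eta/(2K)$. The $n$ exchanges cost at most $n\beta\eta/(2K)=\frac12\eta(nq)^{1/2}$. Add the smoothing error and divide by $n$. □

### 4.6. Reduction to finitely many half-spaces

The notation is that of Section 2.3, with $Y$ isotropic.

**PROPOSITION 6.** *Let $l=o(q)$ and $\eta>0$. There is $L=L(\eta)$ such that the following holds for all large $q$, all $n$ and all $P\in\mathcal M(q,l)$. There are a set $\mathcal N\subset S_q$ and a set $\mathcal T$ of thresholds, with $|\mathcal N|\le e^{Lq}$ and $|\mathcal T|\le e^{L(l+1)}$, such that*

$$E\,d(\hat P_n,P)\le E\max_{s\in\mathcal N,\,\tau\in\mathcal T}\nu_n(H(s,\tau))+\eta(q/n)^{1/2}.$$

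**PROOF.** Write $\vartheta=\arctan$ and let $b>0$ be small. Let $\mathcal N$ be a $b^2$-net of $S_q$. By (F2), there is a set $\mathcal T_0\subset\mathcal V$ of size at most $(C/b^2)^{C(l+1)}$ such that each $\tau\in\mathcal V$ has a $\tau'\in\mathcal T_0$ with $E|\vartheta(\tau)-\vartheta(\tau')|\le b^2$.

For $A=H(s,\tau)$, take nearby net points $s',\tau'$ and define

$$A'=H(s',\tau'),\qquad A^+=\{\vartheta(\langle s',Y\rangle)\le\vartheta(\tau')+b\},$$

$$\Delta=|\langle s-s',Y\rangle|+|\vartheta(\tau)-\vartheta(\tau')|.$$

Then $A^+=H(s',\tau^+)$ for a threshold $\tau^+$ determined by $\tau'$. Also $A\setminus A^+\subset\{\Delta>b\}$. Both $A\triangle A'$ and $A\triangle A^+$ are contained in

$$\{\Delta>b\}\cup\{|\vartheta(\langle s',Y\rangle)-\vartheta(\tau')|\le b\}.$$

The first event has probability at most $2b$, by Markov's inequality. For the second, condition on $\omega$ and split according to whether $|\langle s',Y\rangle|>b^{-1/4}$. Chebyshev's inequality and (F4) give the bound $5\sqrt b$. Both symmetric differences thus have probability at most $\lambda=7\sqrt b$.

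*Large $n/q$.* The events $A$ and $A'$ belong to a class covered by (F3), with $v=q+l+1\le3q$. First choose $b$ small and then $K$ large, both depending only on $\eta$. For $n\ge Kq$, (F3) shows that replacing every $A$ by $A'$ costs at most $\eta(q/n)^{1/2}$ in expectation. Take $\mathcal T=\mathcal T_0$.

*Bounded $n/q$.* For $n<Kq$, use $A^+$ and choose $b$ afresh. The inclusions above give

$$\nu_n(A)\le\nu_n(A^+)+\lambda+\frac1{bn}\sum_{i\le n}\Delta_i.$$

Symmetrization and contraction for the first term of $\Delta$, and (F2) for the second, give

$$E\sup_A\frac1n\sum_{i\le n}\Delta_i\le2b^2+Cb^2(q/n)^{1/2}+C\{(l+1)/n\}^{1/2}.$$

Since $1\le(Kq/n)^{1/2}$, the total cost is at most

$$\Big[(\lambda+2b)\sqrt K+Cb+\frac Cb\Big(\frac{l+1}q\Big)^{1/2}\Big](q/n)^{1/2}.$$

The bracket is below $\eta$ when $b$ is small and $q$ is large. Take $\mathcal T=\{\tau^+:\tau'\in\mathcal T_0\}$. □
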